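\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\title{Random Attention and Past Choices as Unobserved References: Identification from Aggregate Sales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I study a fixed population of myopic decision-makers who face a common sequence of menus and may abstain. Each one always considers her previous choice when it is available, and it has no effect when it is not. Attention has full support but is otherwise unrestricted, and preferences may display status quo bias. The observer sees only aggregate sales. I show that sales across menu sequences identify the entire distribution of individual reference-dependent choice rules, with no restriction on that distribution. They therefore reveal everything that individual panel data could. When preferences are reference-independent, this includes the distribution of rankings of acceptable alternatives, which sales do not identify under full attention. If in addition all alternatives are acceptable and references do not redirect attention, I characterize the collections of menus that deliver identification. With $n\geq4$ alternatives, the smallest has $\lceil\log_2 n\rceil+1$ menus. Under a common independent attention rule, sales and panel data are equivalent at every horizon, and exactly $\lfloor n/2\rfloor$ periods are needed.
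\end{abstract}

\section{Introduction}

A decision-maker (DM) who overlooks many alternatives is unlikely to overlook the one she chose last time. \cite{KS} formalize such attention privilege for a reference that the observer can see. \cite{Bansal} asks what can be learned when references are hidden, and lists past choices among his examples, an interpretation he credits to Marco Mariotti. His models are static and have a single preference. Outside the independent attention case, that preference is only partially identified.

In a market the problem looks much harder. People differ in what they like and in what they notice. Their references are correlated with both, since they chose those references themselves. \cite{KS} point to the dependence between references and preferences as an obstacle to allowing heterogeneity, even when references are observed. Moreover, with four or more alternatives, aggregate choices do not identify the distribution of preferences even under full attention \citep{Fishburn}. The usual remedy is to follow individuals over time.

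I show that hidden references can replace such panel data. A DM carries her last choice into her next problem, so sales today depend on how choices at different dates are linked within individuals. Two examples illustrate this. In both, a DM considers her last choice if it is available, notices each other available alternative independently with probability $1/2$, and abstains if she considers nothing.

\begin{itemize}
\item \textbf{Example 1: Two Periods.} One population is split equally between the rankings $1234$ and $2143$, listed from best to worst. Another is split equally between $1243$ and $2134$. They generate the same sales from every single menu. Now offer $\{1,2\}$ and then $\{2,3,4\}$. The share choosing $4$ in the second period is $7/64$ in the first population and $8/64$ in the second.

\item \textbf{Example 2: A Chain.} Offer $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$ in turn, and ask what changes if $\{1\}$ is offered beforehand. Holding $1$ affects the choice of $2$ only if $1$ is better than $2$. Holding $2$ affects the choice of $3$ only if $2$ is better than $3$, and so on. The final share of $4$ falls by exactly $1/128$ times the share of people with ranking $1234$.
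\end{itemize}

These examples use a known attention rule shared by everyone. The main result, Theorem 1, needs no such rule. Each DM has her own attention function, which may depend on the menu and on an available reference in any way compatible with attention privilege and full support. Her preference may also be biased towards the reference. The population is an arbitrary measure over such DMs, of unknown size. Aggregate sales across menu sequences identify the distribution of individual choice rules. This holds for every population, with no genericity or finite support condition. With three or more alternatives, one sufficiently varied infinite time series is enough, whatever the initial references.

I then ask how much data is needed when preferences are reference-independent and every alternative is better than abstention. Theorem 2 treats references that are simply added to the consideration set. For $n\geq4$ alternatives, a collection of menus identifies the population if and only if every two alternatives are offered together in some menu and separated by some menu. Theorem 3 allows several past choices to be references under independent attention, and identifies the joint distribution of preferences, attention parameters and memory lengths. Theorem 4 assumes common independent attention and a one-period memory. It shows that, for every $T$, sales over $T$ periods carry exactly the information of a $T$-period panel.

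Section 2 presents the general model and the main theorem. Section 3 characterizes the identifying collections of menus, and Section 4 treats independent attention. Section 5 discusses related work. Appendix 1 contains the proofs. Appendix 2 shows that two assumptions of the main theorem cannot be dropped.

\section{Generalized Random Attention Model with Past Choices}

Let $X$ be a set of $n\geq2$ alternatives. A \emph{menu} is a nonempty subset of $X$. Abstention is denoted by $a^*$, and $A^*=A\cup\{a^*\}$. A \emph{history} is a finite sequence of menus. A DM's \emph{reference} $r\in X^*$ is her choice in the previous period, with $r=a^*$ in the first period. A reference that is not in the current menu is treated as $a^*$.

\begin{definition}
A DM in the \textbf{generalized random attention model with past choices (GRAM-PC)} has, for each menu $A$ and each $r\in A^*$, a distribution $\mu_r(\cdot,A)$ over subsets of $A$. For each $r\in X^*$ she has a strict total order $\succ_r$ on $X^*$. Writing $\succ$ for $\succ_{a^*}$, these satisfy:
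\begin{enumerate}
\item $\mu_r(C,A)>0$ if and only if $A\cap\{r\}\subseteq C\subseteq A$.
\item $y\succ_r r$ implies $y\succ r$, for all $y,r\in X^*$.
\item $x\succ a^*$ for some $x\in X$.
\end{enumerate}
In each period she draws $C$ afresh from $\mu_r(\cdot,A)$ and chooses the $\succ_r$-best element of $C^*$.
\end{definition}

The first condition is attention privilege with full support, as in \cite{KS} and \cite{Bansal}. Nothing relates attention across menus or across references. The second condition says that holding an alternative can only improve its standing. It is satisfied by reference-independent preferences and by nonnegative switching costs. The third excludes people who never choose anything.

Call $Y=\{x\in X:x\succ a^*\}$ the set of \emph{acceptable} alternatives. No other alternative is ever chosen. For $x,y\in Y$, write $yPx$ if $y\succ_x x$, that is, if the DM is willing to give up $x$ for $y$. This relation is acyclic because it is contained in $\succ$. Let $p(y,A\mid r)$ be the probability that she chooses $y$ from $A$ when her reference is $r$. Her behavior is then of the following form.

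\begin{definition}
A \textbf{type} $\theta$ is a family of distributions $p(\cdot,A\mid r)$ on $A^*$, one for each menu $A$ and each $r\in X^*$, for which there are a nonempty $Y\subseteq X$ and an acyclic\footnote{In particular, irreflexive and asymmetric.} relation $P$ on $Y$ such that:
\begin{enumerate}
\item $p(y,A\mid a^*)>0$ if and only if $y\in(A\cap Y)^*$.
\item If $r\in A\cap Y$, then $p(y,A\mid r)>0$ if and only if either $y=r$, or $y\in A\cap Y$ and $yPr$.
\item If $r\notin A\cap Y$, then $p(\cdot,A\mid r)=p(\cdot,A\mid a^*)$.\footnote{For $r\in A\setminus Y$ this is a convention, since such a reference never arises.}
\end{enumerate}
\end{definition}

A type determines its $Y$ and its $P$. The set $\Theta$ of all types is a Borel subset of a Euclidean space. For a history $H$, let $f_\theta(H)\in\mathbb{R}^X$ be the row vector of probabilities with which type $\theta$ chooses each alternative in the last period of $H$.

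\begin{definition}
A \textbf{population} is a finite Borel measure $\nu$ on $\Theta$. Its \textbf{sales} after the history $H$ are
\[
s_\nu(H)=\int f_\theta(H)\,d\nu(\theta).
\]
\end{definition}

The same population faces every history, and types do not change over time. The observer sees menus and sales. She sees no references, no individual choices and no flows between alternatives. She also does not see how many people abstain.

\subsection{Identification}

\begin{theorem}
Two populations that generate the same sales after every history are equal. It is enough that their sales agree after the histories whose first menu has at most two alternatives.
\end{theorem}

A type determines the distribution of a DM's choices along every history. Theorem 1 therefore says that sales determine all panel data, of any length. In particular they determine the whole distribution of the reference-indexed families of choice rules that \cite{KS} take as data for one DM.

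They also determine the joint distribution of $Y$, $P$ and these choice probabilities. If preferences are reference-independent, $P$ is the complete ranking of the acceptable alternatives. In general, two acceptable alternatives are unranked by $P$ exactly when status quo bias blocks a switch in both directions. For each pair, the observer thus learns how many people would refuse to switch, as distinct from those who would switch if they noticed. The functions $\mu_r$ and the orders $\succ_r$ are identified only to the extent that they affect choice.

To describe the proof, associate with each type a row vector $b_A$ and a matrix $D_A$, both indexed by $X$:
\[
b_A(y)=p(y,A\mid a^*),\qquad D_A(x,y)=p(y,A\mid x)-b_A(y).
\]
The entry $D_A(x,y)$ is the effect of holding $x$ on choosing $y$. We have $f(H,A)=b_A+f(H)D_A$, with $f=0$ for the empty history. By induction,
\begin{equation}\label{diff}
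f(A_0,A_1,\dots,A_T)-f(A_1,\dots,A_T)=b_{A_0}D_{A_1}\cdots D_{A_T}.
\end{equation}
Differences in sales therefore reveal population averages of matrix products. Inserting singleton menus isolates the product of entries along any one path of alternatives. Adding detours to a path multiplies this product by products around closed paths, which gives enough moments to condition on all the closed-path products.

These do not determine a type, since different types can share them. The central step shows that only finitely many types do so, and that sales separate any mixture of those types. This step uses full support and the acyclicity of $P$.

\subsection{Single Market Interpretation}

Theorem 1 can be read as describing an experiment in which copies of a population face different histories. Copies are not needed, because a reference is erased when it becomes unavailable.

\begin{corollary}
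Let $n\geq3$. Suppose one population faces an infinite sequence of menus in which every history occurs as a consecutive block. Then its sales series identifies it, whatever the initial references and their dependence on types.
\end{corollary}

The condition holds almost surely if menus are drawn independently from a fixed distribution with full support, as with random stock-outs. For finitely many types, bounded histories are enough.

\begin{corollary}
Two populations with at most $K$ types each are equal if their sales agree after all histories of length at most $2Kn$.
\end{corollary}

\section{Random Attention Model with Past Choices: Neutral References}

Theorem 1 uses every menu. Far fewer are needed if the reference does not change what else is noticed.

\begin{definition}
A GRAM-PC DM has \textbf{neutral references} if $\succ_r$ equals $\succ$ for all $r$, $a^*$ is ranked last, and her consideration set is $C\cup(A\cap\{r\})$, where $C$ is drawn from $\mu_{a^*}(\cdot,A)$.
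\end{definition}

The function $\mu_{a^*}$ is still an arbitrary full support attention function. It may vary across people and be correlated with their preferences. A single period of data says nothing about preferences here, since any positive choice probabilities can be generated with any ranking.

Let $\M$ be a collection of menus. Sales along histories drawn from $\M$ depend on a DM only through her \emph{$\M$-type} $(\succ,(b_A)_{A\in\M})$. Say that $\M$ \emph{identifies} a feature of the population if any two populations with neutral references that have the same sales after all such histories agree on that feature.

\subsection{Characterization}

Two conditions on $\M$ decide whether identification is possible.

\textbf{Joint Availability (JA):} Every two alternatives belong to a common menu in $\M$.

\textbf{Separation (SEP):} For every two alternatives, some menu in $\M$ contains exactly one of them.

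JA gives a DM the opportunity to compare any two alternatives. SEP lets the observer remove one of them as a reference while leaving the other in place.

\begin{theorem}
Let $n\geq4$ and suppose references are neutral. The following are equivalent.
\begin{enumerate}
\item[(a)] $\M$ identifies the distribution of $\M$-types.
\item[(b)] $\M$ identifies the distribution of preferences.
\item[(c)] $\M$ satisfies JA and SEP.
\end{enumerate}
The smallest such collection has $\lceil\log_2n\rceil+1$ menus.
\end{theorem}

For instance, it is enough to offer the full range and occasionally run out of one item. The theorem bounds the number of distinct menus. It does not bound the length of the histories built from them.

\section{Random Attention Model with Past Choices: Independent Random Attention}

I now give attention the form proposed by \cite{MM} and, as in \cite{Bansal}, allow several references at once.

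\begin{definition}
A DM in the \textbf{RAM-PC-IRA} is a triple $(\succ,\gamma,m)$, where $\succ$ is a strict total order on $X$, $\gamma\in(0,1)^X$ and $m\in\{1,2,\dots,\infty\}$. Her references are the alternatives she chose in the last $m$ periods, and she starts with none. She considers all available references, and each other available alternative $x$ with probability $\gamma_x$, independently across alternatives and periods. She chooses the best alternative considered, and abstains if there is none.
\end{definition}

A population is now a finite measure over such triples, and sales are defined as before. When $m=1$, the DM has neutral references.

\subsection{Identification}

\begin{theorem}
In the RAM-PC-IRA, sales after histories of menus with at most two alternatives identify the joint distribution of $(\succ,\gamma,m)$.
\end{theorem}

The last result compares sales with panel data at a fixed horizon.

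\begin{theorem}
Consider two RAM-PC-IRA populations of unit mass with $m=1$. In the first, everyone has the attention parameter $\gamma$, and in the second, everyone has $\gamma'$. The distributions of preferences are arbitrary. For each $T\geq1$, the following are equivalent.
\begin{enumerate}
\item[(a)] Sales agree after all histories of length at most $T$.
\item[(b)] The distributions of individual choice sequences agree along all histories of length at most $T$.
\item[(c)] $\gamma=\gamma'$, and for all menus $A_1,\dots,A_T$ the two populations have the same distribution of $(\max_\succ A_1,\dots,\max_\succ A_T)$.
\end{enumerate}
In this class, histories of length at most $T$ identify every distribution of preferences if and only if $T\geq\lfloor n/2\rfloor$.
\end{theorem}

Part (c) describes a panel of fully attentive people. Under the assumptions of the theorem, neither tracking individuals nor making them attend to everything would shorten the horizon needed to identify preferences.

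\section{Literature Overview}

The random attention framework is due to \cite{Cattaneo}. The two closest papers are \cite{KS} and \cite{Bansal}, from which I take attention privilege and full support. The acyclicity of $P$ corresponds to the No-Cycle Condition of \cite{KS}. \cite{MO} model status quo bias, and \cite{Dean} combine it with limited attention. \cite{Kibris} study random unobserved references in a static setting. The idea that past choices remain under consideration is developed by \cite{Lim}, who uses the choice sequences of an individual. \cite{TuransickCD} studies random utility that depends on past consumption.

The failure of identification in the static random utility model is analyzed by \cite{Turansick} and \cite{CT}. Example 1 uses the rankings of \cite{Fishburn}. With limited attention and heterogeneous preferences, \cite{Aguiar} recover consideration rules and full attention choice probabilities, using independence between attention and preferences and a structured attention rule. \cite{AA} identify consideration probabilities from asymmetries in demand responses. \cite{D20} infer the distribution of cognitive types from aggregate shares, and turn to joint choices on several occasions when the distribution of tastes is unknown. \cite{D23} use such joint data to recover preferences together with cognition. \cite{Kops} characterize identification of the shares of finitely many types, and use several occasions to recover type-level choice probabilities generically. Theorem 1 recovers an unrestricted distribution of choice rules without linking any two choices of the same person. In exchange, it needs variation in the sequence of menus.

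State dependence is usually separated from heterogeneity with panel data, as in \cite{Kasahara} and \cite{Dube}. \cite{Shch} estimates switching costs from market-level data in a parametric model. I am not aware of an earlier result that identifies an unrestricted distribution of reference-dependent attention types from aggregate sales.

Several tools in the proofs are borrowed. Recovering a population from an aggregate output by polynomial approximation appears in the theory of ensemble observability \citep{Chen}. That products around cycles determine an irreducible matrix up to diagonal scaling is classical \citep{FP}. Corollary 2 uses the standard dimension argument for probabilistic automata \citep{Paz}. Theorem 4 applies, period by period, the M\"obius inversion familiar from \cite{Falmagne}. Designs with logarithmically many menus are used by \cite{Yu} to identify nests in a static model.

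All the results here concern exact sales and make no claim about sampling error. The effect in Example 2 shrinks exponentially with the length of the chain, so panel data may be much more precise in finite samples. I leave open the case without abstention, and the case of several references with unrestricted attention.

\section*{Appendix}
\subsection*{Appendix 1}

\textbf{Proof of Theorem 1}

By Definition 2, $D_A(x,y)=0$ unless $x,y\in A\cap Y$. For distinct $x,y\in A\cap Y$ we have $b_A(y)>0$ and
\begin{equation}\label{floor}
D_A(x,y)\geq-b_A(y),\quad\text{with strict inequality if and only if }yPx.
\end{equation}
A DM with an available reference never abstains, so
\begin{equation}\label{rows}
\sum_{v\in X}D_A(x,v)=1-\sum_{v\in X}b_A(v)\quad\text{for every }x\in A\cap Y.
\end{equation}

A \emph{path} is a sequence $\alpha=(x_0,A_1,x_1,\dots,A_T,x_T)$ of alternatives and menus, with $T\geq0$. Its weight is $D(\alpha)=\prod_{t=1}^TD_{A_t}(x_{t-1},x_t)$. It is \emph{closed} if $x_T=x_0$. A \emph{walk} is a pair $w=(A_0,\alpha)$ with $x_0\in A_0$ and $|A_0|\leq2$. Its weight is $W_w(\theta)=b_{A_0}(x_0)D(\alpha)$. This is zero if the walk visits an alternative that $\theta$ finds unacceptable.

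\begin{lemma}
Sales after histories whose first menu has at most two alternatives determine $\int W_w\,d\nu$ for every walk $w$.
\end{lemma}

\begin{proof}
Let $E_x$ be the matrix with a one in position $(x,x)$ and zeros elsewhere. Then $D_{\{x\}}=h_xE_x$, where $h_x=1-b_{\{x\}}(x)\in(0,1)$ if $x\in Y$ and $h_x=0$ otherwise. Put
\[
Q_k(x)=I-(I-D_{\{x\}})^k=\bigl(1-(1-h_x)^k\bigr)E_x .
\]
This is a polynomial in $D_{\{x\}}$ with no constant term, whose coefficients do not depend on the type. By \eqref{diff}, the integral of
\[
b_{A_0}Q_k(x_0)D_{A_1}Q_k(x_1)\cdots D_{A_T}Q_k(x_T)
\]
is a fixed linear combination of sales after histories beginning with $A_0$ or $\{x_0\}$. The $x_T$-coordinate of the integrand is $W_w\prod_{t=0}^T(1-(1-h_{x_t})^k)$, which converges boundedly to $W_w$ as $k\to\infty$.
\end{proof}

Fix a nonempty $Y\subseteq X$, and let $\Theta_Y$ be the set of types with acceptable set $Y$. For $\theta\in\Theta_Y$, let $L(\theta)\in[-1,1]^{\mathbb{N}}$ list the weights of all closed paths that visit only alternatives in $Y$. Call a walk \emph{covering} if the set of alternatives it visits is exactly $Y$.

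\begin{lemma}
Every level set $F$ of $L$ in $\Theta_Y$ is finite. If real numbers $(a_\theta)_{\theta\in F}$ satisfy $\sum_{\theta\in F}a_\theta W_w(\theta)=0$ for every covering walk $w$, then they are all zero.
\end{lemma}

\begin{proof}
Given a type, draw an arrow from $x$ to $y\neq x$ if $D_A(x,y)\neq0$ for some $A$. Two alternatives in $Y$ lie in the same strongly connected component exactly when some closed path through both has nonzero weight. All types in $F$ therefore have the same components.

By \eqref{floor} and asymmetry of $P$, every two alternatives in $Y$ are joined by an arrow in at least one direction. So the components have a unique ordering $B_1,\dots,B_k$ in which no arrow leads to an earlier component. A covering walk with nonzero weight must visit the components in this order. Hence no covering walk has nonzero weight for two types in $F$ with different orderings. We may treat the finitely many orderings separately, and from now on $F$ denotes the types in the level set with one given ordering.

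If $x$ lies in an earlier component than $y$, then $D_A(y,x)=0$ for all $A$. By \eqref{floor} and asymmetry,
\begin{equation}\label{cross}
xPy\quad\text{and}\quad D_A(x,y)=-b_A(y)\ \text{ whenever }x,y\in A.
\end{equation}

Fix a base type $\theta\in F$ and a component $B$, and choose $o\in B$. Primes indicate the objects of another type $\theta'\in F$.

\textbf{Claim 1:} \emph{There is a unique vector $c=(c_x)_{x\in B}$ of nonzero numbers with $c_o=1$ such that}
\begin{equation}\label{scale}
D'_A(x,y)=D_A(x,y)\,c_y/c_x\quad\text{for all menus $A$ and all }x,y\in B.
\end{equation}

For each $x\in B$, choose paths $\alpha_x$ from $o$ to $x$ and $\beta_x$ from $x$ to $o$, inside $B$ and with nonzero weight under $\theta$. Take them trivial for $x=o$. Since $D'(\alpha_x)D'(\beta_x)=D(\alpha_x)D(\beta_x)\neq0$, we can define
\[
c_x=\frac{D'(\alpha_x)}{D(\alpha_x)}=\frac{D(\beta_x)}{D'(\beta_x)}.
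\]
The closed path made of $\alpha_x$, the step $(x,A,y)$ and $\beta_y$ has the same weight under both types. This gives \eqref{scale}. Multiplying \eqref{scale} along $\alpha_x$ gives uniqueness. I call $c$ the \emph{scale} of $\theta'$ on $B$.

\textbf{Claim 2:} \emph{At most two scales on $B$ occur in $F$.}

Write $xRy$ if both $xPy$ and $xP'y$. First take $x,y\in B$ with $\rho=c_y/c_x\neq1$, and let $A=\{x,y\}$. Applying \eqref{rows} to each type,
\begin{align*}
D_A(x,x)+D_A(x,y)&=D_A(y,y)+D_A(y,x),\\
D_A(x,x)+\rho D_A(x,y)&=D_A(y,y)+D_A(y,x)/\rho.
\end{align*}
Subtracting and dividing by $\rho-1$ gives $D_A(x,y)=-D_A(y,x)/\rho$. Equivalently,
\begin{equation}\label{pair}
D_A(x,y)=-D'_A(y,x)\quad\text{and}\quad D_A(y,x)=-D'_A(x,y).
\end{equation}
By asymmetry we may name the pair so that $yPx$ fails. Then $D_A(x,y)<0$, so $D'_A(y,x)>0$ and $xP'y$. Hence $yP'x$ fails and $D'_A(x,y)<0$, so $D_A(y,x)>0$ and $xPy$. Also $\rho=D'_A(x,y)/D_A(x,y)>0$. Thus $c$ is positive, and \emph{any two alternatives with different values of $c$ are ranked by $R$.}

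Next let $xRy$ with $x,y\in B$, let $z$ be a third element of $B$, and put $A=\{x,y,z\}$. By \eqref{floor}, $D_A(x,y)=-b_A(y)$ and $D'_A(x,y)=-b'_A(y)$, so $b'_A(y)=b_A(y)c_y/c_x$. Applying \eqref{floor} to the entry $(z,y)$ under each type gives
\[
D_A(z,y)\geq-b_A(y)\quad\text{and}\quad D_A(z,y)\geq-b_A(y)\,c_z/c_x .
\]
The first inequality is strict exactly when $yPz$, and the second exactly when $yP'z$. Therefore, whenever $xRy$,
\begin{equation}\label{triple}
c_z<c_x\ \Rightarrow\ yPz,\qquad c_z>c_x\ \Rightarrow\ yP'z.
\end{equation}

Now suppose $xRy$ and $c_x\neq c_y$. I show that $c$ is constant on $B\setminus\{y\}$. If not, some third element $z$ has $c_z\neq c_x$. By \eqref{triple}, $yPz$ or $yP'z$. The pair $x,z$ is ranked by $R$, and $zRx$ would close a cycle in $P$ or in $P'$. So $xRz$. Exchanging the roles of $y$ and $z$ in \eqref{triple} gives $zPy$ or $zP'y$. By asymmetry, $R$ does not rank $y$ and $z$, so $c_y=c_z$. The two applications of \eqref{triple} then give either $yPz$ and $zPy$, or $yP'z$ and $zP'y$. Both are impossible.

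So if $c$ is not constant, there is a pair $xRy$ such that $c$ takes one value at $y$ and another on the rest of $B$. Every $z\in B\setminus\{y\}$ is ranked against $y$ by $R$. If $yRz$, then $z\neq x$ and the previous paragraph makes $c$ constant on $B\setminus\{z\}$, contradicting $c_x\neq c_y$. Hence $zPy$ for all $z\in B\setminus\{y\}$. This property determines $y$ from the base type alone. By \eqref{pair}, the base type also determines
\[
c_y/c_z=-D_{\{y,z\}}(y,z)\big/D_{\{y,z\}}(z,y).
\]
There is therefore at most one nonconstant scale, which proves the claim.

Call $y$ the \emph{top} of $P$ if $y\in B$ and $yPz$ for all $z\in B\setminus\{y\}$. A relation has at most one top.

\textbf{Claim 3:} \emph{Take any two types in $F$ with the same scale on $B$, and let $P$ and $P'$ be their relations. If these differ on $B$, then they have distinct tops and differ on $B$ only on the pair formed by those tops. At most two relations on $B$ occur with a given scale.}

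The two types have the same entries $D_A(x,y)$ for $x,y\in B$. Write $b$ and $b'$ for their respective vectors. Suppose $yPx$ holds and $yP'x$ fails. If $yPz$ failed for a third element $z\in B$, then \eqref{floor} with $A=\{x,y,z\}$ would give
\[
D_A(z,y)=-b_A(y)<D_A(x,y)=-b'_A(y)\leq D_A(z,y).
\]
So $y$ is the top of $P$. Now let $A=\{x,y\}$. We have $b'_A(y)=-D_A(x,y)<b_A(y)$, while \eqref{rows} gives $b_A(x)+b_A(y)=b'_A(x)+b'_A(y)$. Hence $b'_A(x)>b_A(x)\geq-D_A(y,x)$, which means $xP'y$. Since $xPy$ fails, the first argument with the types exchanged shows that $x$ is the top of $P'$. Tops are unique, so the relations differ on no other pair.

Three distinct relations $P,P',P''$ would have three distinct tops. On the pair formed by the tops of $P$ and $P'$, both would agree with $P''$, and hence with each other. This contradiction proves the claim.

Define the \emph{local type} on $B$ of a member of $F$ to be its scale together with the restriction of its relation to $B$. By Claims 2 and 3, each component has at most four local types.

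\textbf{Claim 4:} \emph{A member of $F$ is determined by its local types. In particular, $F$ is finite.}

Take any member of $F$, a menu $A$ and $y\in A\cap B$. Let $\delta_A$ be the sum of $b_A$ over the components earlier than $B$. Then
\begin{equation}\label{recover}
b_A(y)=
\begin{cases}
-D_A(x,y)&\text{if $yPx$ fails for some }x\in(A\cap B)\setminus\{y\},\\
1-\delta_A-D_A(y,y)&\text{otherwise.}
\end{cases}
\end{equation}
The first line is \eqref{floor}. In the second case, a DM who holds $y$ either keeps it or moves to some $z$ in an earlier component. She moves to $z$ with probability $b_A(z)$, since $D_A(y,z)=0$. So $p(y,A\mid y)=1-\delta_A$, which gives the second line. By induction over components, the local types determine every $b_A$. The entries of $D_A$ within components are given by \eqref{scale}. Those between components are zero or given by \eqref{cross}. This proves the claim.

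Let $Z$ be either empty or a singleton $\{z\}$ from a component earlier than $B$. Consider menus $A=S\cup Z$ with $\emptyset\neq S\subseteq B$. If $Z$ is empty, then $\delta_A=0$. If $Z=\{z\}$, a DM holding $z$ keeps it by \eqref{cross}, so $\delta_A=b_A(z)=1-D_A(z,z)$. Diagonal entries are weights of closed paths, so in both cases $\delta_A$ is constant on $F$. By \eqref{recover}, for $y\in S$ the number $b_A(y)$ depends only on the local type $\tau$ on $B$. Denote it by $b^\tau_A(y)$, let $c^\tau$ be the scale of $\tau$, and define
\[
\varphi^Z_\tau(S,y,x)=b^\tau_{S\cup Z}(y)\,c^\tau_x/c^\tau_y\qquad(y\in S\subseteq B,\ |S|\leq2,\ x\in B).
\]

\textbf{Claim 5:} \emph{For fixed $B$ and $Z$, the functions $\varphi^Z_\tau$ of the different local types are linearly independent.}

Suppose $\sum_\tau a_\tau\varphi^Z_\tau=0$. There are at most two scales, and two distinct scales are linearly independent because both equal one at $o$. Varying $x$ therefore gives, separately for each scale $c$,
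\[
\sum_{\tau:\,c^\tau=c}a_\tau\, b^\tau_{S\cup Z}(y)=0\quad\text{for all $S$ and $y$.}
\]
If the sum has one term, its coefficient is zero because $b^\tau_{S\cup Z}(y)>0$. Otherwise it has two terms $\tau$ and $\tau'$, with distinct tops $y$ and $y'$. For $S=\{y\}$, the second line of \eqref{recover} gives $b^\tau_{S\cup Z}(y)=b^{\tau'}_{S\cup Z}(y)>0$. Hence $a_\tau+a_{\tau'}=0$. For $S=\{y,y'\}$, \eqref{floor} gives
\[
b^{\tau'}_{S\cup Z}(y)=-D_{S\cup Z}(y',y)<b^\tau_{S\cup Z}(y).
\]
So $a_\tau=a_{\tau'}=0$, which proves the claim.

It remains to join the components. Choose a triple $(S_i,y_i,x_i)$ as above for each $B_i$. Put $Z_1=\emptyset$ and $Z_i=\{x_{i-1}\}$ for $i>1$. By strong connectivity, there is a path inside $B_i$ from $y_i$ to $x_i$ that visits all of $B_i$ and has nonzero weight under the base type. Form a covering walk $w$ that starts with the menu $S_1$ at $y_1$, follows these paths, and steps from $x_{i-1}$ to $y_i$ through the menu $S_i\cup Z_i$. By \eqref{cross} and \eqref{scale}, its weight for the member of $F$ with local types $(\tau_1,\dots,\tau_k)$ is
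\[
J\prod_{i=1}^k\varphi^{Z_i}_{\tau_i}(S_i,y_i,x_i),
\]
where $J\neq0$ is the same for all members of $F$.

Suppose the coefficients $a_\theta$ annihilate all these weights. The last triple enters only the last factor. Holding the other triples fixed, Claim 5 shows that for each value of $\tau_k$ the sum of $a_\theta\prod_{i<k}\varphi^{Z_i}_{\tau_i}(S_i,y_i,x_i)$ over the types with that $\tau_k$ is zero. This holds for every choice of the first $k-1$ triples, so the argument can be repeated for $B_{k-1},\dots,B_1$. In the end, the coefficients of the types with any given list $(\tau_1,\dots,\tau_k)$ sum to zero. By Claim 4 there is at most one such type.
\end{proof}

Now let $\nu$ and $\nu'$ have the same sales after the histories in the theorem, and suppose $\eta=\nu-\nu'\neq0$. Choose $Y$ maximal under inclusion among the sets for which the restriction $\eta_Y$ of $\eta$ to $\Theta_Y$ is nonzero. A covering walk of $Y$ has zero weight for every type whose acceptable set does not contain $Y$. By Lemma 1 and maximality,
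\[
\int W_w\,d\eta_Y=0\quad\text{for every covering walk }w.
\]
Any closed path in $Y$ can be inserted into a covering walk. The result is again a covering walk, and the weights multiply. Hence $\int g(L)\,W_w\,d\eta_Y=0$ for every polynomial $g$ in finitely many coordinates. Such polynomials are dense in the continuous functions on $[-1,1]^{\mathbb{N}}$ by the Stone--Weierstrass theorem. So the image under $L$ of the signed measure $W_w\,\eta_Y$ is zero.

Write $\eta_Y=\sigma|\eta_Y|$ with $\sigma$ taking values in $\{-1,1\}$, and let $\pi$ be the image of $|\eta_Y|$ under $L$. I use the disintegration theorem for a finite measure and a Borel map between standard Borel spaces \citep[see][]{CP}. It provides a measurable family of probability measures $\kappa_\ell$ with $|\eta_Y|=\int\kappa_\ell\,d\pi(\ell)$, where $\kappa_\ell$ is concentrated on $L^{-1}(\ell)$ for $\pi$-almost every $\ell$.

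The image of $W_w\,\eta_Y$ has density $\ell\mapsto\int\sigma W_w\,d\kappa_\ell$ with respect to $\pi$, so this density vanishes almost everywhere. There are countably many walks, and level sets are finite. Thus, for $\pi$-almost every $\ell$,
\[
\sum_{\theta\in L^{-1}(\ell)}\sigma(\theta)\,\kappa_\ell(\{\theta\})\,W_w(\theta)=0\quad\text{for all covering walks }w.
\]
By Lemma 2, $\kappa_\ell$ gives mass zero to $L^{-1}(\ell)$ for almost every $\ell$. Since $\pi\neq0$, this is a contradiction. \hfill$\blacksquare$

\textbf{Proof of Corollary 1}

Let $H$ be a history whose first menu has at most two alternatives, and take $z$ outside that menu. After $\{z\}$ is offered, every reference is $z$ or $a^*$, and these have the same effect in the first menu of $H$. So sales at the end of an occurrence of the block $(\{z\},H)$ equal $s_\nu(H)$. Theorem 1 applies. \hfill$\blacksquare$

\textbf{Proof of Corollary 2}

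Let $\eta=\nu-\nu'$. Concatenate the vectors $\eta(\{\theta\})b_A$ over the at most $2K$ types involved to get $u_A\in\mathbb{R}^N$, with $N\leq2Kn$. Let $G_A$ be the block diagonal matrix formed by their matrices $D_A$. Let $V_T$ be the span of all $u_{A_1}G_{A_2}\cdots G_{A_t}$ with $1\leq t\leq T$, and let $V_0=\{0\}$.

If $V_T=V_{T+1}$, then $V_T$ contains every $u_A$ and is invariant under every $G_A$, so the sequence is constant from then on. Counting dimensions, $V_N$ contains all these products. By \eqref{diff} and the hypothesis, the linear map that adds up the blocks vanishes on $V_N$. By \eqref{diff} and induction, sales agree after every history, and Theorem 1 applies. \hfill$\blacksquare$

\textbf{Proof of Theorem 2}

Clearly (a) implies (b).

\emph{Sufficiency: (c) implies (a).} For $x\in A$, put $\lambda_A(x)=1-\sum_{y\in A:\,y\succeq x}b_A(y)$. Full support gives $\lambda_A(x)\in(0,1)$. With neutral references, for $x,y\in A$,
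\begin{equation}\label{neutral}
D_A(x,y)=
\begin{cases}
0&\text{if }y\succ x,\\
\lambda_A(x)&\text{if }y=x,\\
-b_A(y)&\text{if }x\succ y.
\end{cases}
\end{equation}
For $z\in A$, the indicator column of $\{y\in A:y\succeq z\}$ is an eigenvector of $D_A$ with eigenvalue $\lambda_A(z)$. The unit columns of alternatives outside $A$ have eigenvalue zero. Together these form a basis that depends only on $\succ$ and $A$. So $(I-D_A)^k$ is bounded uniformly over $k$ and over types. It converges to $I-\Pi_A$, where $\Pi_A$ is the coordinate projection onto $A$. By SEP,
\[
\prod_{A\in\M:\,x\in A}\bigl(I-(I-D_A)^k\bigr)\prod_{A\in\M:\,x\notin A}(I-D_A)^k\ \longrightarrow\ E_x
\]
boundedly, with the factors in any fixed order. Use these products in place of $Q_k(x)$ in the proof of Lemma 1. It follows that sales along histories from $\M$ determine $\int b_{A_0}(x_0)D(\alpha)\,d\nu$ for every $A_0\in\M$ and every path $\alpha$ from $x_0$ with menus in $\M$.

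Fix an enumeration $x_1,\dots,x_n$ of $X$. By JA, there are menus in $\M$ with $x_1\in A_0$ and $x_i,x_{i+1}\in A_i$. By \eqref{neutral}, the function
\[
W=b_{A_0}(x_1)\prod_{i=1}^{n-1}D_{A_i}(x_i,x_{i+1})
\]
is nonzero exactly on the types with $x_1\succ\dots\succ x_n$. Inserting a step $(x,A,x)$ multiplies $W$ by $\lambda_A(x)$. We thus know all moments of the bounded vector $\lambda=(\lambda_A(x))_{x\in A\in\M}$ under $W\nu$, and hence its distribution under $W\nu$. Given the ranking, $\lambda$ and $(b_A)_{A\in\M}$ determine each other, and $W$ is a nonvanishing function of them. Dividing by $W$ gives the distribution of the $\M$-types with this ranking. The ranking was arbitrary.

\emph{Necessity: (b) implies (c).} Give all DMs the same full support attention function. If $x$ and $y$ are never offered together, two rankings that differ by an adjacent swap of $x$ and $y$ generate the same sales. So JA is necessary.

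Suppose every menu in $\M$ contains both or neither of $x$ and $y$. Take two other alternatives $u$ and $v$, and consider the four rankings with $x,y$ in the top two places, $u,v$ in the bottom two, and a fixed order in between. Give the four DMs the same draws $C_t$. The choice in period $t$ lies in $\{x,y\}$ exactly when $C_t$ meets $\{x,y\}$, or the previous choice lies in $\{x,y\}$ and both are available. By induction this event is the same for all four DMs.

On this event, the choice depends only on how $x$ and $y$ are ranked. Off it, the choice depends only on how $u$ and $v$ are ranked. Both statements follow by induction on $t$. So the equal mixture of $xy\cdots uv$ and $yx\cdots vu$ has the same sales as the equal mixture of $xy\cdots vu$ and $yx\cdots uv$. Hence SEP is necessary.

\emph{Size.} Assign to each alternative the set of menus in $\M$ that contain it. These sets are distinct by SEP, and no two are complementary by JA. So $n\leq2^{|\M|-1}$. Conversely, number the alternatives $0,\dots,n-1$ in binary. Take $X$ and, for each of the $\lceil\log_2n\rceil$ digits, the menu of alternatives for which that digit is one. This collection satisfies JA and SEP. \hfill$\blacksquare$

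\textbf{Proof of Theorem 3}

Write $q_x=1-\gamma_x$. Fix an enumeration $x_1,\dots,x_n$ of $X$ and integers $k_1,\dots,k_n,j\geq0$. With exponents denoting repetition, let
\[
H=\bigl(\{x_1\}^{k_1},\{x_1,x_2\},\{x_2\}^{k_2},\{x_2,x_3\},\dots,\{x_{n-1},x_n\},\{x_n\}^{k_n}\bigr),
\]
and let $H^+=(\{x_1\},H)$. In both histories, each alternative is offered during one interval of periods, and is offered alone in the interior of that interval. Once chosen, it is kept for as long as it is offered alone. So any past choice that is currently available is the most recent choice. Along $H$ and $H^+$, every DM therefore behaves as if $m=1$.

By \eqref{neutral}, $D_{\{x\}}(x,x)=q_x$ and $D_{\{x,y\}}(x,y)=-q_x\gamma_y\one[x\succ y]$. By \eqref{diff}, the probability of ending with $x_n$ after $H^+$, minus the same probability after $H$, is
\[
(-1)^{n-1}\,\one[x_1\succ\dots\succ x_n]\prod_{i=1}^n\gamma_{x_i}q_{x_i}^{k_i}\prod_{i=1}^{n-1}q_{x_i}.
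\]
Now append $(\{x_1\}^j,\{x_n\})$ to both histories. In the final period, $x_n$ is a reference exactly when $m>j$ and $x_n$ was chosen just before the appended part. Being a reference raises its choice probability by $q_{x_n}$. The difference in final sales of $x_n$ is therefore
\[
(-1)^{n-1}\int\one[x_1\succ\dots\succ x_n]\,\one[m>j]\prod_{i=1}^n\gamma_{x_i}q_{x_i}^{k_i+1}\,d\nu .
\]
As the $k_i$ vary, we obtain all moments of $q$ on the set of DMs with this ranking and $m>j$, under the positive weight $\prod_x\gamma_xq_x$. Moments determine a finite measure on a bounded set, and the weight can then be divided out. Varying the ranking and $j$ determines $\nu$, with $m=\infty$ obtained in the limit $j\to\infty$. \hfill$\blacksquare$

\textbf{Proof of Theorem 4}

Fix $\gamma$ and regard all quantities as functions of the ranking. Let $V_T$ be the span of the coordinates of $f(H)$ over histories of length at most $T$. Let $U_T$ be the span of products of at most $T$ functions of the form $\one[\max_\succ A=x]$. I first show that $V_T=U_T$.

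Fix the random draws of attention, whose distribution does not depend on the ranking. A given sequence of choices then determines every consideration set. The sequence occurs exactly when each of its choices is the best element of the corresponding set, or is $a^*$ when that set is empty. So the probability of any sequence of at most $T$ choices lies in $U_T$. In particular $V_T\subseteq U_T$.

For the converse, let $e(S,x)$ be the indicator that $x$ is the worst element of $S$, with $e(S,x)=0$ if $x\notin S$. For $x\in A$,
\begin{equation}\label{mob}
\one[\max\nolimits_\succ A=x]=\prod_{y\in A\setminus\{x\}}\bigl(1-\one[y\succ x]\bigr)=\sum_{S:\,x\in S\subseteq A}(-1)^{|S|-1}e(S,x).
\end{equation}
So it is enough to show that $\prod_{t=1}^ke(S_t,x_t)\in V_T$ whenever $1\leq k\leq T$ and $x_t\in S_t$.

I first simplify such a product. Factors with the same $x_t$ can be merged by taking the union of their sets, so assume the $x_t$ are distinct. Split the product into a sum over the possible orders of the $x_t$. After relabeling, each term imposes $x_1\succ\dots\succ x_k$, which amounts to adding $x_t$ to $S_{t+1}$ for each $t<k$. If some $x_{t+1}$ belongs to $S_t$, the term is zero. Otherwise, for $t=1,\dots,k-1$ in turn, delete the elements of $S_t\setminus\{x_t\}$ from $S_{t+1}$. By transitivity the product is unchanged. We may therefore assume that $S_t\cap S_{t+1}=\{x_t\}$ for every $t<k$.

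For nonempty $S$, define
\[
\hat b_S(y)=(-1)^{|S|-1}e(S,y)\prod_{z\in S}\gamma_z,\qquad
\hat D_S(x,y)=\one[x\in S]\,\frac{1-\gamma_x}{\gamma_x}\,\hat b_S(y).
\]
For $y\in A$ we have $b_A(y)=\gamma_y\prod_{z\in A\setminus\{y\}}(1-\gamma_z\one[z\succ y])$. Expanding gives $b_A=\sum_{\emptyset\neq S\subseteq A}\hat b_S$. Holding $x$ replaces $\gamma_x$ by one, so also $D_A=\sum_{\emptyset\neq S\subseteq A}\hat D_S$.

By M\"obius inversion, $\hat b_S$ and $\hat D_S$ are fixed linear combinations of the $b_A$ and the $D_A$ respectively. By \eqref{diff}, the coordinates of $\hat b_{S_1}\hat D_{S_2}\cdots\hat D_{S_k}$ lie in $V_T$. In this matrix product, the $t$-th intermediate index must belong to $S_t\cap S_{t+1}=\{x_t\}$. So its $x_k$-coordinate is a nonzero constant times $\prod_te(S_t,x_t)$. Hence $U_T=V_T$.

The equivalence now follows. Sales from $\{x\}$ equal $\gamma_x$, so (a) gives $\gamma=\gamma'$, and then $U_T\subseteq V_T$ gives (c). Probabilities of choice sequences lie in $U_T$, so (c) implies (b). Clearly (b) implies (a).

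Finally, let $M=\lfloor n/2\rfloor$. Inverting \eqref{mob} shows that every $e(S,x)$ lies in $U_1$. By inclusion and exclusion, so does the indicator that the alternatives ranked above $x$ form exactly a given set. The ranking $x_1\succ\dots\succ x_n$ is the only one in which, for each $j\leq M$, the alternatives above $x_{2j}$ are $x_1,\dots,x_{2j-1}$. Its indicator thus lies in $U_M$, and $T\geq M$ suffices.

For $T<M$, I iterate the example of \cite{Fishburn}. Consider the $2^M$ rankings obtained from $x_1\succ\dots\succ x_n$ by swapping any of the pairs $\{x_{2j-1},x_{2j}\}$. The best element of a given menu depends on at most one swap, namely that of the first pair the menu meets. A product of at most $T$ indicators of best elements therefore ignores some swap. It has the same mean under the uniform distribution on rankings with an even number of swaps as under the uniform distribution on those with an odd number. With a common $\gamma$, these two distinct populations satisfy (c), and hence (a). \hfill$\blacksquare$

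\subsection*{Appendix 2}

By \eqref{diff}, if all DMs share the same matrices $D_A$, then sales depend on the population only through the averages $\int b_A\,d\nu$. This gives two examples in which the conclusion of Theorem 1 fails.

\textbf{Without full support.} Let preferences be reference-independent, with $a^*$ last. With a common probability $\xi\in(0,1]$, a DM considers the whole menu. Otherwise she considers only her reference if it is available, and if it is not, her consideration set is drawn uniformly from the empty set and the singletons of $A$. References are attention-privileged, and for $x,y\in A$,
\[
b_A(y)=\xi\,\one[\max\nolimits_\succ A=y]+\frac{1-\xi}{|A|+1},\qquad
D_A(x,y)=(1-\xi)\Bigl(\one[x=y]-\frac1{|A|+1}\Bigr).
\]
The matrices do not depend on the ranking. So the two distributions of rankings in Example 1 generate the same sales after every history. Full attention is the case $\xi=1$. The cases $\xi<1$ show that inertia alone does not deliver identification.

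\textbf{Without acyclicity.} Let $X=\{x,y\}$. Let $p(\cdot,A\mid r)$ be uniform on $A$ when $r\in A$, and uniform on $A^*$ otherwise. Obtain $p^+$ by moving probability $1/6$ from $y$ to $x$ in the menu $\{x,y\}$ for every reference, and obtain $p^-$ by the opposite move. All three rules satisfy Definition 2, except that both $xPy$ and $yPx$ hold. They have the same matrices $D_A$. An equal mixture of $p^+$ and $p^-$ therefore has the same sales as a population that uses only $p$. In particular, Theorem 1 does not extend to unrestricted transitory taste shocks.

\end{document}
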